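# Krasnoselskii-Mann method for weakly inward mappings without strict convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed and convex subset of a Hilbert space $H$ and let $T:C\to H$ be a non-expansive, weakly inward mapping with a fixed point. We start the Krasnoselskii-Mann algorithm at an interior point of $C$ and pass the line-search step of Colao and Marino through a non-decreasing function $\varphi$ with $0<\varphi(s)\le s/2$. We prove that the iterates converge weakly to a fixed point, for all such data, if and only if $\int_0^1\log\varphi(s)\,ds=-\infty$. No projection is used and $C$ need not be strictly convex. A second rule, with one membership test per step, gives the residual $o((\log n)^{-1/2})$, which is optimal among Krasnoselskii-Mann sequences that remain in $C$. Examples show that the undamped algorithm can fail and that the interior starting point cannot be dispensed with in general.

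## 1 Introduction

Let $C$ be a closed and convex subset of a real Banach space $X$ and let $T:C\to X$ be non-expansive, with $\operatorname{Fix}(T)\neq\emptyset$. We study the Krasnoselskii-Mann iteration
$$x_{n+1}=(1-t_n)x_n+t_nTx_n,\qquad t_n\in[0,1]. \tag{1}$$
In a Hilbert space, the classical theory [1–3] gives weak convergence to a fixed point as soon as

(C1) $x_n\in C$ for every $n$;

(C2) $\sup_n t_n<1$ and $\sum_n t_n=\infty$.

For a non-self mapping these requirements compete, since the first asks for short steps and the second for long ones. A common remedy is to retract each iterate onto $C$ (see, *e.g.*, [4]), which may be expensive.

Colao and Marino [5] replaced the retraction by a line search. With
$$\tau(x):=\max\{t\in[0,1]:(1-t)x+tTx\in C\},$$
which is $1-h(x)$ in their notation, their rule reads
$$t_n=\min\{1/2,\tau(x_0),\dots,\tau(x_n)\}. \tag{2}$$
They proved weak convergence to a fixed point when $X$ is a Hilbert space, $C$ is strictly convex and $T$ is inward. In their Question 3 they asked whether $T$ may be only weakly inward, and whether strict convexity can be removed.

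The method has since been adapted to countable families [6, 7], strict pseudocontractions [8], multivalued mappings [9] and Halpern-Ishikawa schemes [10]. To our knowledge, these works do not settle Question 3. A related line of research reads (1) as the explicit Euler scheme for $x'=Tx-x$, for which weak inwardness is Nagumo's invariance condition. Horváth, Song and Terlaky [11] study steps that preserve polyhedra, ellipsoids and Lorenz cones, and observe that no explicit step is feasible along a curved boundary. The premature halting of feasible direction methods is known in optimization as jamming; see Wolfe's zigzag example [12].

We address both parts of Question 3. For rule (2) itself, both answers are negative, already in the plane (Example 1). Both become positive if we start in the interior of $C$ and take
$$t_n=\varphi\bigl(\min\{\tau(x_0),\dots,\tau(x_n)\}\bigr)$$
for a suitable $\varphi$. Among non-decreasing functions with $0<\varphi(s)\le s/2$, those that always work are exactly those with a divergent logarithmic integral (Theorem 1). Thus $e^{-1/s}$ works, while every power $s^p/2$, $p\ge1$, fails for some inward contraction in $\mathbb R^3$. The convergence result holds in every reflexive space with Opial's property.

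Under the hypotheses of [5], any starting point in $C$ is allowed (Remark 1). For general $C$, there can be boundary points from which no choice of steps succeeds (Example 2). We also determine the best worst-case speed of (1) from an interior point (Theorems 2 and 3).

## 2 Main result

Throughout, $C$ is a closed and convex subset of a real Banach space $X$, with interior $\mathring C$. We assume $C\ne X$, since otherwise every step is feasible.

**Definition 1** Let $I_C(x):=\{x+\gamma(u-x):\gamma\ge1,\ u\in C\}$. A map $T:C\to X$ is *inward* if $Tx\in I_C(x)$ for all $x\in C$, that is, if $\tau>0$ on $C$. It is *weakly inward* if $Tx\in\overline{I_C(x)}$ for all $x\in C$.

**Definition 2** A *damping function* is a non-decreasing function $\varphi$ on $(0,1]$ such that $0<\varphi(s)\le s/2$.

**Definition 3** The space $X$ has *Opial's property* if $y_n\rightharpoonup y$ and $y'\ne y$ imply $\liminf\|y_n-y\|<\liminf\|y_n-y'\|$. Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$, have this property.

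We write
$$v(x):=Tx-x,\qquad d(x):=\operatorname{dist}(x,X\setminus C),$$
and, along a sequence (1), $r_n:=\|v(x_n)\|$ and $d_n:=d(x_n)$. The first lemma gives two different bounds on the decrease of $d$ in one step.

**Lemma 1** *Let $T:C\to X$ and $x\in\mathring C$. Then:*

(P1) *$\tau(x)\ge\min\{1,d(x)/\|v(x)\|\}>0$, where $d(x)/0=\infty$;*

(P2) *$d(x+tv(x))\ge(1-t/\tau(x))\,d(x)$ for $0\le t\le\tau(x)$;*

(P3) *if $T$ is weakly inward and $v$ is $L$-Lipschitz, then for all $t\ge0$*
$$(1+Lt)\,d(x+tv(x))\ge d(x)-Lt^2\|v(x)\|.$$

*Proof* The closed ball with center $x$ and radius $d(x)$ lies in $C$, which gives (P1). Taking convex combinations of this ball with the point $x+\tau(x)v(x)\in C$ gives (P2).

For (P3), put $x_t:=x+tv(x)$ and let $y\in\partial C$. Since $\mathring C\neq\emptyset$, there is a nonzero $\psi\in X^*$ with $\psi\le\psi(y)$ on $C$, and hence on $\overline{I_C(y)}$. Then $\psi(v(y))\le0$, so $y-tv(y)\notin\mathring C$. Therefore
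$$d(x)\le\|y-tv(y)-x\|\le\|y-x_t\|+Lt\|y-x\|\le(1+Lt)\|y-x_t\|+Lt^2\|v(x)\|.$$
We may assume $Lt^2\|v(x)\|<d(x)$. The same estimate for all $t'\in[0,t]$ then shows that the segment $[x,x_t]$ misses $\partial C$. Hence $x_t\in\mathring C$, and we conclude by taking the infimum over $y$. □

The second lemma is classical.

**Lemma 2** *Let $T:C\to X$ be non-expansive and let $\{x_n\}\subset C$ satisfy (1). Then $\{r_n\}$ is non-increasing. If $\operatorname{Fix}(T)\ne\emptyset$ and (C2) holds, then $r_n\to0$. If, in addition, $X$ is reflexive with Opial's property, then $\{x_n\}$ converges weakly to a fixed point.*

*Proof* We have $r_{n+1}\le\|Tx_{n+1}-Tx_n\|+\|Tx_n-x_{n+1}\|\le r_n$. For $p\in\operatorname{Fix}(T)$, the sequence $\|x_n-p\|$ is non-increasing. By [1, Lemma 2], which allows non-self mappings, $r_n\to0$ for every bounded sequence (1) satisfying (C1) and (C2).

The rest is Opial's argument [2]. If $x_{n_k}\rightharpoonup p$, then $p\in C$ and $\liminf\|x_{n_k}-Tp\|\le\liminf\|x_{n_k}-p\|$, so $Tp=p$. For two distinct weak cluster points $p,p'$, each of $\lim\|x_n-p\|$ and $\lim\|x_n-p'\|$ would be smaller than the other. □

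We can now state the main theorem.

**Theorem 1** *Let $\varphi$ be a damping function. For every $T:C\to X$, the algorithm*
$$\begin{cases}x_0\in\mathring C,\\ \sigma_n:=\min\{\tau(x_0),\dots,\tau(x_n)\},\quad t_n:=\varphi(\sigma_n),\\ x_{n+1}:=(1-t_n)x_n+t_nTx_n\end{cases} \tag{3}$$
*is well defined and remains in $\mathring C$. The following are equivalent, where (b)–(d) are understood for all $X$, $C$, $T$ as described and all $x_0\in\mathring C$.*

(a) *$\int_0^1\log\varphi(s)\,ds=-\infty$.*

(b) *If $T$ is Lipschitz and weakly inward, then $\sum_nt_n=\infty$.*

(c) *If $X$ is reflexive with Opial's property and $T$ is non-expansive and weakly inward with $\operatorname{Fix}(T)\ne\emptyset$, then $\{x_n\}$ converges weakly to a fixed point.*

(d) *If $C$ is a closed convex cone in Euclidean $\mathbb R^3$ and $T$ is inward and $\frac12$-Lipschitz with $T0=0$, then $x_n\to0$.*

*Proof* If $x_0,\dots,x_n\in\mathring C$, then $0<t_n\le\tau(x_n)/2$ by (P1), and $d_{n+1}\ge d_n/2$ by (P2). So the algorithm is well defined. Lemma 2 gives (b)⇒(c), and (c)⇒(d) is clear.

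**(a)⇒(b).** Let $v$ be $L$-Lipschitz and suppose that $\sum t_n<\infty$. Since $r_{n+1}\le(1+Lt_n)r_n$, we have $R:=\sup r_n<\infty$. As $t_n\to0$, also $\sigma_n\to0$. By (P1), the sequence $u_n:=\log(1/d_n)$ is therefore unbounded above.

For $u\in\mathbb R$, let $g(u)$ be the Lebesgue measure of $\{s\in(0,1]:\varphi(s)<e^{-u}\}$, and let $G(u):=\int_0^ug$. Then $0\le g\le1$, the function $G$ is concave, and
$$\lim_{u\to\infty}G(u)=\int_0^1\log\frac1{\varphi(s)}\,ds=\infty.$$
Take $n$ so large that $LRt_n\le1/2$. We use $-\log(1-a)\le2a$ for $0\le a\le1/2$ and distinguish two cases.

If $t_n\le d_n$, then (P3) gives $(1+Lt_n)d_{n+1}\ge(1-LRt_n)d_n$. Hence $u_{n+1}-u_n\le L(1+2R)t_n$.

If $t_n>d_n$, then $\varphi(\sigma_n)>e^{-u_n}$, so $g(u_n)\le\sigma_n$. Moreover, (P2) gives $u_{n+1}-u_n\le2t_n/\sigma_n$.

In both cases,
$$G(u_{n+1})-G(u_n)\le g(u_n)(u_{n+1}-u_n)\le\max\{2,L(1+2R)\}\,t_n .$$
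Thus $\{G(u_n)\}$ is bounded above, a contradiction.

**(d)⇒(a).** Suppose that the integral is finite. We construct a planar orbit that zigzags over the successive corners of a convex set, and then lift it to a cone. Put $c:=1/100$ and, for $j\ge1$,
$$\varphi_j:=\varphi(2^{-j}),\quad a_j:=c2^{-j}\varphi_j,\quad\lambda_j:=\frac{\varphi_j}{1-\varphi_j},\quad\Lambda_j:=\frac{2^{-j}}{1-2^{-j}},\quad\theta_j:=\frac{\lambda_j}{\Lambda_j}.$$
Then
$$a_{j+1}\le\frac{a_j}2,\qquad2^{j-1}\varphi_j\le\theta_j\le\frac12,\qquad\sum_j2^{-j}\log\frac1{a_j}<\infty. \tag{4}$$
The series converges because $\varphi\le\varphi_j$ on $[2^{-j-1},2^{-j}]$.

*Step 1: the planar orbit.* We define points $q_n=(z_n,y_n)$, numbers $\zeta_j$ and affine functions
$$\ell_0(z,y):=y,\qquad\ell_j(z,y):=\ell_{j-1}(z,y)-a_j(z-\zeta_j)$$
in stages $j=1,2,\dots$, beginning with $\zeta_0:=-1$ and $q_0:=(0,a_2^3)$. Stage $j$ starts at a point $\bar q=(\bar z,\bar y)$ such that
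$$\bar z>\zeta_{j-1},\qquad\tfrac12a_{j+1}^3<\ell_{j-1}(\bar q)\le a_{j+1}^3. \tag{5}$$
Since $1/2\le1-\theta_j<1$, we can choose $\zeta_j$ and an integer $k\ge0$ with
$$2a_j^2\le\ell_j(\bar q)\le4a_j^2,\qquad\ell_{j-1}(\bar q)=(1-\theta_j)^{k+1/2}\ell_j(\bar q).$$
It follows that $a_j\le\zeta_j-\bar z\le4a_j$.

During stage $j$ we use $(\ell_{j-1},\ell_j)$ as affine coordinates in the plane. Given $q_n$, let $\hat q_n$ be the point obtained by replacing its larger coordinate by $0$, and set
$$q_{n+1}:=q_n+\theta_j(\hat q_n-q_n),\qquad t_n:=\varphi_j .$$
Each step multiplies the larger coordinate by $1-\theta_j$. So $\ell_j$ is reduced in the first $k+1$ steps, after which it is the smaller coordinate. From then on, the two coordinates are reduced alternately. The ratio of the smaller to the larger never exceeds $\sqrt{1-\theta_j}$.

The stage ends as soon as $\ell_j\le a_{j+2}^3$. This cannot happen within the first $k$ steps, because $a_{j+2}^3<\ell_{j-1}(\bar q)$. At the final point we therefore have $\frac12a_{j+2}^3<\ell_j<\ell_{j-1}$. So (5) holds there with $j+1$ in place of $j$, and the next stage can start.

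Stage $j$ has at most $2+6\theta_j^{-1}\log(1/a_{j+2})$ steps. By (4),
$$\sum_nt_n\le\sum_j\Bigl(2\varphi_j+12\cdot2^{-j}\log\frac1{a_{j+2}}\Bigr)<\infty. \tag{6}$$

We next locate the points of stage $j$. All the $\hat q_n$, and the $q_n$ reached after at least $k+1$ steps, have both coordinates in $[0,a_{j+1}^3]$. Hence they satisfy $|z-\zeta_j|\le a_{j+1}^2$. The earlier $q_n$ satisfy $\bar z\le z_n<\zeta_j$. Since $\zeta_i-\zeta_{i-1}\ge a_i$ for all $i$, all these points lie in the strip $\zeta_{j-1}<z<\zeta_{j+1}$. Also, $\sum5a_i<1$ implies that all $z_n$, and all $\zeta_j$ with $j\ge1$, belong to $[0,1]$.

Let
$$f(z):=\sum_{j\ge1}a_j(z-\zeta_j)^+,\qquad K:=\{(z,y):y\ge f(z)\}.$$
In the above strip, $y-f(z)=\min\{\ell_{j-1},\ell_j\}$. So $q_n\in\mathring K$ and $\hat q_n\in\partial K$. For a step $n$ of stage $j$, put $w_n:=(\hat q_n-q_n)/\Lambda_j$. Then
$$q_{n+1}=q_n+\lambda_jw_n,\qquad\max\{\lambda\ge0:q_n+\lambda w_n\in K\}=\Lambda_j. \tag{7}$$

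*Step 2: extension of $w_n$ to a field of feasible directions.* Let $M_n$ be the larger coordinate of $q_n$. The function $f$ is affine near $z_n$, and the smaller coordinate is constant along $w_n$. Hence $w_n=\varepsilon_n(1,f'(z_n))$, where $\varepsilon_n$ has the sign of $\zeta_j-z_n$, and
$$|\varepsilon_n|=\frac{M_n}{a_j\Lambda_j}\le4ct_n,\qquad|z_n-\zeta_j|\ge\bigl(1-\sqrt{1-\theta_j}\bigr)\frac{M_n}{a_j}\ge\frac{t_n|\varepsilon_n|}2. \tag{8}$$
We claim that, for every $z\in\mathbb R$ and every subgradient $\mu$ of $f$ at $z$,
$$\varepsilon_n(\mu-f'(z_n))\le\pi_n(z):=\min\{|\varepsilon_n|,\,2c|z-z_n|\}. \tag{9}$$
All subgradients lie in $[0,1]$, which gives the bound $|\varepsilon_n|$. The left-hand side is non-positive unless $\zeta_j$ belongs to the closed interval with endpoints $z_n$ and $z$, so assume that it does.

If $z>\zeta_{j-1}$, then $|\mu-f'(z_n)|\le\sum_{i\ge j}a_i\le ct_n$, and (9) follows from the second part of (8). If $z\le\zeta_{j-1}$, then $z_n>\zeta_j$, so $M_n\le a_{j+1}^3$ and $|\varepsilon_n|\le2^ja_j^2\le ca_j\le c|z-z_n|$. This proves (9).

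Put $\xi_n(z):=w_n+(0,2\pi_n(z))$. For every $q=(z,y)\in K$,
$$q+\lambda\xi_n(z)\in K\quad\text{for all sufficiently small }\lambda\ge0. \tag{10}$$
For $z=z_n$, this holds because $f$ is affine near $z_n$. For $z\ne z_n$, (9) shows that the second component of $\xi_n(z)$ strictly exceeds the directional derivative $f'(z;\varepsilon_n)$.

*Step 3: the cone and the mapping.* Consider the closed convex cone
$$C:=\Bigl\{(s,Z,Y)\in\mathbb R^3:Y\ge\sum_{j\ge1}a_j(Z-s\zeta_j)^+\Bigr\}.$$
For $s>0$, we have $s(1,q)\in C$ if and only if $q\in K$. Let $s_n:=\prod_{i<n}(1-t_i)$. By (6), $s_n\downarrow s_\infty>0$.

The numbers $t_ns_n=s_n-s_{n+1}$ are non-increasing, so the slabs $\Sigma_n:=\{|s-s_n|\le t_ns_n/2\}$ have disjoint interiors. As $t_n\le1/4$, we have $0<s\le9s_n/8$ on $\Sigma_n$. On this slab define
$$\chi_n(s):=1-\frac{2|s-s_n|}{t_ns_n},\qquad U_n:=s\,\xi_n(Z/s)=sw_n+\bigl(0,\min\{2|\varepsilon_n|s,\,4c|Z-sz_n|\}\bigr).$$
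Set $T:=(0,\chi_nU_n)$ on $\Sigma_n$, and $T:=0$ outside the slabs.

We have $\|w_n\|\le2|\varepsilon_n|$ and $|\varepsilon_n|\le4ct_n\le c$. So on $\Sigma_n$ the map $U_n$ is $8c$-Lipschitz and $\|U_n\|\le18ct_ns_n$. Thus $T$ is $44c$-Lipschitz on each slab and vanishes on its boundary. Splitting a segment where it leaves the slabs that contain its endpoints, we see that $T$ is $\frac12$-Lipschitz on $\mathbb R^3$. Clearly $T0=0$.

If $x\in C$ lies outside the slabs, then $Tx=0\in C$. If $x=s(1,q)\in C\cap\Sigma_n$, with $q=(z,y)$, then for $0\le t<1$
$$(1-t)x+tTx=(1-t)s\Bigl(1,\ q+\frac t{1-t}\chi_n(s)\xi_n(z)\Bigr). \tag{11}$$
By (10), $T$ is inward on $C$.

Finally, let $x_n:=s_n(1,q_n)\in\mathring C$. For a step $n$ of stage $j$, (7) and (11) give $\tau(x_n)=2^{-j}$ and $(1-t_n)x_n+t_nTx_n=x_{n+1}$. Hence $\sigma_n=2^{-j}$ and $t_n=\varphi(\sigma_n)$, so $\{x_n\}$ is generated by (3). Since $\|x_n\|\ge s_\infty>0$, (d) fails. □

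Algorithm (3) keeps its steps bounded away from zero when $\inf_n\tau(x_n)>0$, but otherwise they may be extremely short. The next rule has a guaranteed speed and needs no line search.

**Theorem 2** *Let $T:C\to X$ be non-expansive and weakly inward. Let $x_0\in\mathring C$, $b>2$ and $N_0\ge2$, and run (1) with*
$$(t_n,N_{n+1}):=\begin{cases}(1/N_n,\ N_n+b)&\text{if }x_n+\frac2{N_n}v(x_n)\in C,\\ (0,\ N_n+3^n)&\text{otherwise.}\end{cases}$$
*Then $\{x_n\}\subset\mathring C$, the membership test fails only finitely often, and*
$$\sum_{k<n}t_k=b^{-1}\log n+O(1).$$
*If $N_0\ge2br_0/((b-2)d_0)$, the test never fails, so that $t_n=1/(bn+N_0)$.*

*Suppose also that $\operatorname{Fix}(T)\ne\emptyset$. If $X$ is reflexive with Opial's property, then $\{x_n\}$ converges weakly to a fixed point. If $X$ is a Hilbert space, then moreover $\|x_n-Tx_n\|=o((\log n)^{-1/2})$.*

*Proof* In both cases $t_n\le\tau(x_n)/2$, so $d_n\ge2^{-n}d_0$ by (P2). By Lemma 2, $r_n\le r_0$. Put $\kappa:=2b/(b-2)>2$ and suppose that, for some $n$,
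$$N_nd_n\ge\kappa r_0. \tag{12}$$
By (P1), the test succeeds at step $n$. Then (P3), with $L=2$, gives
$$N_{n+1}d_{n+1}\ge\frac{N_n+b}{N_n+2}\Bigl(\kappa-\frac2{N_n}\Bigr)r_0\ge\kappa r_0,$$
because $\kappa(b-2)=2b\ge2+2b/N_n$. So once (12) holds, it persists and the test never fails again.

A failure at step $n$ gives $N_{n+1}d_{n+1}\ge(3/2)^nd_0$. If $n$ is large, this implies (12) at step $n+1$. Hence there are finitely many failures, and $N_n-bn$ is eventually constant. This gives the estimate for $\sum t_k$, and Lemma 2 gives weak convergence.

In a Hilbert space, for $p\in\operatorname{Fix}(T)$, the standard inequality
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-t_n(1-t_n)r_n^2$$
yields $\sum t_nr_n^2<\infty$. Since $\{r_n\}$ is non-increasing, $\limsup_n r_n^2\log n\le b\sum_{k\ge m}t_kr_k^2$ for every $m$. Let $m\to\infty$. □

The constant $2$ in the condition $b>2$ cannot be lowered and the rate cannot be improved, even if the steps are chosen with full knowledge of $C$ and $T$.

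**Theorem 3** *Let $\beta\in[1,2)$ and let $\eta_n>0$, $\eta_n\to0$. For each of the following properties there are a Hilbert space $H$, a closed convex set $C\subset H$, a non-expansive weakly inward $T:C\to H$ with a fixed point, and $x_0\in\mathring C$, such that every sequence (1) that starts at $x_0$ and remains in $C$ has that property:*

(i) *$\sum_{k<n}t_k\le\beta^{-1}\log n+O(1)$;*

(ii) *$\limsup_n\eta_n^{-1}\sqrt{\log n}\,\|x_n-Tx_n\|=\infty$.*

*Proof* (i) Put $a:=(2-\beta)/3$, $x_0:=(a/8,1)$ and
$$C:=\{(z,y)\in\mathbb R^2:|z|\le a/4,\ y\ge z^2\},\qquad T(z,y):=\bigl((1-a)z,\ \beta z^2-(1-a)y\bigr).$$
The map $T$ fixes $0$ and has Lipschitz constant at most $1-a+\beta a/2\le1$. The field $v$ is tangent to the parabola and points into the strip $|z|\le a/4$, so $T$ is weakly inward.

Let $x_n=(z_n,y_n)\in C$ satisfy (1). Then $z_n\ne0$, and $\rho_n:=y_n/z_n^2-1\ge0$ satisfies
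$$(1-at_n)^2\rho_{n+1}=(1-(2-a)t_n)\rho_n-a^2t_n^2 .$$
This forces $(2-a)t_n<1$. Since $2-a=2a+\beta$, we get $1-(2-a)t_n\le(1-at_n)^2(1-\beta t_n)$, whence
$$\rho_{n+1}\le e^{-\beta t_n}\rho_n-a^2t_n^2.$$
With $S_n:=\sum_{k<n}t_k$, it follows that $a^2\sum_kt_k^2e^{\beta S_{k+1}}\le\rho_0$. By the Cauchy-Schwarz inequality,
$$e^{\beta S_n/2}-1\le\sum_{k<n}t_ke^{\beta S_{k+1}/2}\le\frac{\sqrt{n\rho_0}}a.$$
This proves (i), uniformly in the steps.

(ii) In the example above, choose $A\ge1$ such that $S_n\le A\log n$ for all $n\ge2$ and all feasible steps. Choose $2\le n_1<n_2<\cdots$ with $\eta_{n_i}\le4^{-i}$, and complex numbers $\omega_i$ with
$$|\omega_i|=1,\qquad|1-\omega_i|^2=\delta_i:=\frac1{2A\log n_i}.$$
Regard $\ell^2(\mathbb C)$ as a real Hilbert space. Consider the map $T\oplus\operatorname{diag}(\omega_i)$ on $C\times\ell^2(\mathbb C)$, with starting point $(x_0,(2^{-i})_i)$. It is non-expansive, weakly inward and fixes $0$. Since $|1-t+t\omega_i|^2\ge1-t\delta_i$, the $i$th coordinate gives
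$$r_{n_i}^2\ge4^{-i}\delta_i(1-\delta_iS_{n_i})\ge\frac{4^{-i}}{4A\log n_i},$$
and (ii) follows. □

**Remark 1** If $C$ is strictly convex and $T$ is inward, as in [5], then (3) may start at any $x_0\in C$. Indeed, $\tau(x_0)>0$. Unless $x_0$ is fixed, $x_1$ lies strictly between two distinct points of $C$, so $x_1\in\mathring C$. The proof of (a)⇒(b) then applies from the index $1$ on.

**Remark 2** A weakly inward map takes its values in the closed affine hull of $C$. So in the convergence statements $\mathring C$ may be replaced by the interior relative to that hull. In finite dimension, this covers every nonempty closed convex set.

**Remark 3** In a Hilbert space, standard reductions extend Theorem 1(c) to two further classes. If $T$ is a weakly inward $k$-strict pseudocontraction with a fixed point, then $I+(1-k)v$ is non-expansive. So (b) and Lemma 2 give weak convergence of (3), provided that (a) holds and $\varphi(1)<1-k$. If $T_1,T_2,\dots$ are non-expansive and weakly inward with a common fixed point, then (c) applies to $\sum_i2^{-i}T_i$, whose fixed points are the common ones.

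We end with examples showing that some change in rule (2), and some restriction on $x_0$, are both unavoidable.

**Example 1** Rule (2) can fail from an interior point if either hypothesis of [5] is relaxed.

First let $C:=\{(z,y):y\ge z^2\}$, which is strictly convex, and $T(z,y):=(0,-y)$. This map is non-expansive, with $\operatorname{Fix}(T)=\{0\}$. It is weakly inward because $v$ is tangent to $\partial C$. From $x_0=(1,4/3)$, rule (2) gives $t_0=1/3$ and $x_1=(2/3,4/9)$. Then $\tau(x_1)=0$, and the sequence stays at $x_1$.

Next let
$$C:=\{(z,y):z\le2,\ y\ge(z^+)^2/4\},\qquad T(z,y):=\bigl(-1,\,-z^+(3+z^+)/8\bigr).$$
This map is $\frac78$-Lipschitz and fixes $(-1,0)$. For $x=(z,z^2/4)$ with $0<z\le2$, we have $\tau(x)=z/(2+2z)$, and the corresponding step leads to $(z/2,z^2/16)$. At the other boundary points $\tau>0$ is clear, so $T$ is inward. From $x_0=(1,7/24)$, rule (2) gives $t_0=1/3$ and $x_1=(1/3,1/36)$. Each later step halves $z$. Thus $x_n\to(0,0)$, which is not a fixed point.

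**Example 2** For $k\ge1$, put $f_k(z):=4^{-k-1}(2^{-k}-z)^+$. Let $g_k$ be the continuous function that equals $f_k(-1)$ for $z\le2^{-k}$, vanishes for $z\ge2^{1-k}$, and is affine in between. In $H:=\mathbb R\times\ell^2$, define
$$D:=\{(z,y):y_k\ge f_k(z)\text{ for all }k\},\qquad V(z,y):=\bigl(-1,(g_k(z))_k\bigr).$$
Since $g_k$ is $2^{-k-1}$-Lipschitz, $V$ is a contraction. It fixes $p:=(-1,(f_k(-1))_k)\in D$.

The map $V$ is inward on $D$. If $z\le0$, then $V(z,y)=p$. If $z>0$, then $V(z,y)$ satisfies the constraints with $2^{-k}\ge z$. A sufficiently short step keeps the first coordinate above all the remaining $2^{-k}$. Those constraints then read $y_k\ge0$ and are preserved.

Let $P$ be the metric projection onto $D$, and put
$$C:=\{(x,\eta)\in H\times\mathbb R:\operatorname{dist}(x,D)\le\eta\},\qquad T(x,\eta):=(VPx,0).$$
Then $C$ is closed and convex with nonempty interior, and $T$ is a contraction fixing $(p,0)$. It is inward, since a step length that is feasible for $V$ at $Px$ is feasible for $T$ at $(x,\eta)$.

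Start at the boundary point $((1,0),0)$. Any sequence (1) that remains in $C$ lies in $D\times\{0\}$. If $(z,y)\in D$ and $y$ is finitely supported, then $z>0$, so $V(z,y)$ is finitely supported too. By induction, all iterates have $z>0$. Hence $\|x_n-Tx_n\|>1$ for all $n$, whatever the steps.

Two questions are left open by our arguments.

**Question 1** The construction in Theorem 1 uses three dimensions. Which damping functions work for all closed convex sets in the plane?

**Question 2** For which closed convex sets does the undamped rule (2) converge to a fixed point for every inward non-expansive mapping that has one?
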